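# REINFORCE Explores by Its Own Noise: Single Trajectories Can Be Exponentially Faster than Exact Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence theory of policy gradient methods treats the exact gradient as the ideal and sampling noise as an error. Exact gradients do not explore, so polynomial guarantees have relied on a favorable initial distribution or on an added exploration mechanism. We show that the noise can replace both. We study REINFORCE with one trajectory per update, a KL penalty toward a slowly moving reference policy, and a large baseline. The gradient estimates are unbiased, and the algorithm keeps no counts, model, critic or past data. We prove that it nevertheless ascends a different objective, which rewards the logarithm of each state's visitation probability or, with linear features, the log-determinant of the feature covariance. As a result, it learns every tabular MDP and every linear MDP with finitely many actions in polynomially many episodes, from any initial distribution. It has a last-iterate guarantee and, with restarts, anytime sub-linear regret. The same algorithm run with exact gradients, or without the baseline, needs exponentially many steps on an MDP with two states.

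## 1 Introduction

This paper asks whether the REINFORCE algorithm [Williams 1992] can be sample efficient when it has to explore. Zhang, Kim, O'Donoghue and Boyd [2021] proved that a phased, regularized version with one trajectory per update has regret $\tilde O(N^{5/6})$. Their theorem requires the initial distribution to cover every state, and their bound grows with a distribution mismatch coefficient. Their first open problem is to remove this assumption, for which they suggest adding a policy cover or an optimistic bonus.

There is a good reason to expect that something must be added. When the reward lies at the end of a long chain of decisions, the gradient at the initial policy is exponentially small [Kakade and Langford 2002; Agarwal et al. 2021]. An analysis showing that REINFORCE tracks the exact gradient method cannot overcome this obstacle.

We show that REINFORCE need not track the exact gradient method, and that the difference is enough to explore. The mechanism is as follows. Suppose that each visit to a state is charged the KL divergence between a reference policy and the current one. Each visit also perturbs the policy at that state, because the update is noisy. If the state is visited with probability $\rho_x$, noise enters at a rate proportional to $\rho_x$. The regularizer removes it at a rate proportional to $\rho_x+\kappa$, for a small constant $\kappa$. The average charge per visit therefore settles at a multiple of
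$$\frac{\rho_x}{\rho_x+\kappa}=1-\frac{\kappa}{\rho_x+\kappa}.$$
Up to a constant, this charge is a reward for visiting rare states, and the return carries it back to all earlier decisions. Its size is set by the variance of the gradient estimate. It can therefore be controlled through the baseline, which has no effect on the expected gradient.

### 1.1 Contribution

We establish three results.

1. **An implicit exploration objective** (Theorems 2 and 3). We identify, with finite-time error bounds, the objective that KL-regularized REINFORCE ascends. For tabular soft-max policies, the noise adds a log-barrier on state visitation probabilities. For Gaussian policies with linear features, it adds a log-determinant. This corresponds to an elliptical bonus, although no covariance matrix is ever formed.
2. **Sample efficiency without coverage** (Theorem 4 and Corollary 5). In tabular and linear MDPs, the iterates become near-optimal after polynomially many episodes. We make no assumption on the initial distribution, on reachability or on gaps.
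3. **An exponential separation** (Theorem 6). The guarantee fails if the estimate is replaced by its expectation, or if the baseline is set to zero.

To our knowledge, these are the first polynomial guarantees without coverage for a policy gradient method whose expected update provably does not explore.

Our polynomials have large degree, and we do not compete with the rates of optimistic algorithms. The algorithm also differs from that of Zhang et al. in using a moving reference policy and a finite horizon. Related work is discussed in Appendix E.

## 2 Problem setting and preliminaries

### 2.1 Problem setting

We consider an MDP with horizon $H$, a countable state space, $A\ge2$ actions, transitions $p_h(s'|s,a)$ and rewards $r_h(s,a)\in[0,1]$. Each episode starts from an **arbitrary** distribution $\rho$, which may be a point mass. We write $F(\theta)$ for the expected total reward of the policy with parameter $\theta$, and $F^\star$ for the optimal value over all policies. Discounted problems reduce to this setting by truncation, with time-dependent policies.

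Norms are Euclidean or Frobenius unless stated otherwise. We write $\mathrm{sm}$ for the soft-max map and
$$J(z)=\mathrm{diag}(\mathrm{sm}(z))-\mathrm{sm}(z)\,\mathrm{sm}(z)^T$$
for its Jacobian. The projection of $\mathbf R^A$ onto the vectors with zero sum is $\Pi$.

### 2.2 Phased learning and performance criteria

The algorithm stores a parameter $\theta$ and a reference parameter $\bar\theta$, which we call the *anchor*. Each phase runs stochastic gradient ascent on a regularized objective $L(\cdot\,;\bar\theta)$ and then moves the anchor slightly.

> **Algorithm 1: Anchored REINFORCE**
>
> **Input:** step-size $\alpha$, anchor rate $\beta$, mean phase length $\bar K$. Set $\bar\theta^0=0$.
>
> **For** phase $l=0,1,\dots$:
> 1. Set $\theta^{l,0}=\bar\theta^l$. Independently draw $K_l$ from the geometric distribution on $\{0,1,\dots\}$ with mean $\bar K$.
> 2. For $k=0,\dots,K_l-1$, sample one trajectory using $\theta^{l,k}$ and set $\theta^{l,k+1}=\theta^{l,k}+\alpha\widehat\nabla L(\theta^{l,k};\bar\theta^l)$.
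> 3. Obtain $\bar\theta^{l+1}$ by moving a fraction $\beta$ of the way from $\bar\theta^l$ to $\theta^{l,K_l}$, as specified in §3.

If $\theta_n$ is the parameter used in the $n$-th episode overall, we define
$$\mathbf{regret}(N)=\sum_{n=1}^N\big(F^\star-F(\theta_n)\big).$$

## 3 Assumptions and REINFORCE gradients

We study two settings. Both use a KL coefficient $\tau$, a baseline scale $\sigma>0$, and constants $\lambda\in(0,1]$ and $\kappa\in(0,1/2]$.

### 3.1 Tabular soft-max policies

**Assumption 1.** *There are $S$ states.*

Write $x=(h,s)$, and let $\rho_x(\theta)$ be the probability that $s_h=s$. The policy at $x$ is $\pi_x=\mathrm{sm}(\theta_x)$, where $\theta_x\in\mathbf R^A$ has zero sum. The anchor policy is $\bar\pi_x=\mathrm{sm}(\bar\theta_x)$. We set
$$f(\theta)=F(\theta)+\lambda\sum_{x,a}\log\big(A\pi_x(a)\big),\qquad L(\theta;\bar\theta)=f(\theta)-\tau\sum_x\big(\rho_x(\theta)+\kappa\big)\mathrm{KL}(\bar\pi_x\|\pi_x).$$
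Thus $f$ is the usual log-barrier objective. The KL penalty is charged along the trajectory, and with a small weight $\kappa$ everywhere.

For a trajectory $(x_h,a_h,r_h)_{h\le H}$, let
$$Y=\sum_h\big(r_h-\tau\,\mathrm{KL}(\bar\pi_{x_h}\|\pi_{x_h})\big)$$
be the penalized return. The score $Z$ has blocks $Z_{x_h}=\nabla_{\theta_{x_h}}\log\pi_{x_h}(a_h)$, and $Z_x=0$ at unvisited $x$. The REINFORCE estimate is
$$\widehat\nabla_xL=(Y-b_x)Z_x-\tau\big(\mathbf 1\{x\text{ visited}\}+\kappa\big)(\pi_x-\bar\pi_x)+\lambda(\mathbf 1-A\pi_x),\qquad b_x=\frac{\sigma\tau}{\sqrt{1-\|\bar\pi_x\|^2}}.\tag{1}$$
The denominator of the baseline makes the leading noise variance per visit the same at all states. The anchor update is $\bar\pi_x\leftarrow(1-\beta)\bar\pi_x+\beta\pi_x$.

### 3.2 Gaussian policies with linear features

We are given features $\phi(s)\in\mathbf R^d$ with $\|\phi(s)\|=1$. The parameter is $\theta=(\theta_h)_{h\le H}$ with $\theta_h\in\mathbf R^{A\times d}$. At step $h$ the policy outputs
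$$u_h=\theta_h\phi(s_h)+\xi_h,\qquad \xi_h\sim\mathcal N(0,I_A).$$
The discrete action is then drawn from
$$(1-\nu)\,\mathrm{sm}(u_h)+\nu\,\mathrm{sm}(u_h/\vartheta),\tag{2}$$
for a small weight $\nu$ and a large temperature $\vartheta$.

Let $\Sigma_h(\theta)=\mathbf E_\theta\,\phi(s_h)\phi(s_h)^T$. Let $\ell(\theta')$ be the log-likelihood ratio of the sampled trajectory under $\theta$ against $\theta'$. With the score $Z=(\xi_h\phi(s_h)^T)_h$, it equals
$$\ell(\theta')=\langle Z,\theta-\theta'\rangle+\tfrac12\sum_h\|(\theta_h-\theta_h')\phi(s_h)\|^2 .$$
Its mean is the KL divergence between the two trajectory distributions. With weight decay $\omega\in(0,1]$, we set
$$f(\theta)=F(\theta)-\lambda\mathbf E_\theta\ell(0)-\tfrac\omega2\|\theta\|^2,\qquad L(\theta;\bar\theta)=f(\theta)-\tau\mathbf E_\theta\ell(\bar\theta).$$
The estimate is the standard one for KL-regularized REINFORCE, with a constant baseline:
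$$\widehat\nabla L=\Big(\sum_hr_h-\tau\ell(\bar\theta)-\lambda\ell(0)-b\Big)Z-\omega\theta,\qquad b=\sigma\tau.\tag{3}$$
The anchor update is $\bar\theta\leftarrow(1-\beta)\bar\theta+\beta\theta$.

**Assumption 2.** *There are unknown vectors $\psi_{h,a}(s'),\upsilon_{h,a}\in\mathbf R^d$ and a known $B\ge1$ such that*
$$p_h(s'|s,a)=\phi(s)^T\psi_{h,a}(s'),\quad r_h(s,a)=\phi(s)^T\upsilon_{h,a},\quad \sum_{a,s'}\|\psi_{h,a}(s')\|\le B,\quad\sum_a\|\upsilon_{h,a}\|\le B.$$

A linear MDP [Jin et al. 2020] with state-action features of dimension $d_0$ has this form. One stacks the features of the $A$ actions, divides by $\sqrt A$, and appends a coordinate to make the norm one. Then $d=Ad_0+1$, and $B$ is polynomial in $A$ and $d_0$.

### 3.3 Hyper-parameters

The remaining hyper-parameters are set by one large integer $q$:
$$\tau=q^2,\qquad\alpha=q^{-4},\qquad\beta=q^{-2},\qquad\bar K=\frac{q^2}{2\kappa_0}.\tag{4}$$
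Here $\kappa_0=1/q$ in the soft-max setting and $\kappa_0=\kappa$ in the Gaussian setting.

Both (1) and (3) are unbiased estimates of $\nabla L$ for every $\sigma$ (Appendix A). Also $\nabla L(\bar\theta;\bar\theta)=\nabla f(\bar\theta)$, so the exact gradient version cannot leave a stationary point of $f$.

## 4 Main convergence results

### 4.1 Preliminary tools

**The implicit objective.** Define
$$U(\theta)=\begin{cases}f(\theta)+c\sum_x\log\big(1+\rho_x(\theta)/\kappa\big),&c=\sigma^2\kappa/4\quad\text{(soft-max)},\\[2pt] f(\theta)+c\sum_h\log\det\big(I+\Sigma_h(\theta)/\kappa\big),&c=A\sigma^2\kappa/4\quad\text{(Gaussian)}.\end{cases}\tag{5}$$
This function appears only in the analysis. Since $\sum_x\rho_x=H$ and $\mathrm{tr}\,\Sigma_h=1$, we have $U\le D:=H(1+c/\kappa)$. Also $U(0)\ge0$.

Approximate stationary points of $U$ are near-optimal, with no mismatch coefficient. Let $\Lambda=SAH$ under Assumption 1 and $\Lambda=dABH$ under Assumption 2.

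**Lemma 1.** *Consider the soft-max setting under Assumption 1 or the Gaussian setting under Assumption 2. For every $\epsilon_0\in(0,1/2]$ there are explicit choices of $\sigma,\kappa,\lambda$ (and $\omega,\nu,\vartheta$), and a number $\zeta>0$, such that for all $\theta$:*

1. *$U(\theta)\le F(\theta)+C_0\epsilon_0\log(\Lambda/\epsilon_0)$;*
2. *if $\|\nabla U(\theta)\|\le\zeta$, then $U(\theta)\ge F^\star-C_0\epsilon_0\log(\Lambda/\epsilon_0)$.*

*Here $C_0$ is an absolute constant. The chosen numbers and their reciprocals are bounded by a polynomial in $\Lambda/\epsilon_0$.*

The choices and the proof are in Appendix C.

**Polynomial constants.** Given an integer $T\ge1$ and $\delta\in(0,1)$, let $P$ be the largest of $A,H,S,d,\sigma,1/\kappa,1/\lambda,1/\omega,T$ and $1/\delta$, omitting those that do not occur in the setting. We write $O_P(X)$ for a quantity of norm at most $P^CX$, where $C$ is an absolute constant. We say that *$q$ is large* if $q\ge P^C$ for a sufficiently large absolute constant $C$.

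To keep the anchor away from degenerate policies, we track a nonnegative function $\Psi$. It is $\Psi=\sum_{x,a}1/\pi_x(a)$ in the soft-max setting and $\Psi=D-U$ in the Gaussian setting. In the latter case $\Psi\ge\frac\omega2\|\theta\|^2$.

### 4.2 Regret analysis

**Single phase analysis.** In expectation, a phase takes a preconditioned gradient step on $U$.

**Theorem 2.** *Use (4) with $q$ large. Consider a phase whose anchor satisfies $\Psi(\bar\theta)=O_P(1)$, and let $\Delta$ be the resulting change of the anchor. Let $\mathcal G$ be the event that all iterates of the phase, including the last, lie within $q^{-1/2}$ of $\bar\theta$. Then $\mathbf{Prob}(\mathcal G^c)=O_P(q^{-6})$, $\|\Delta\|\le1$ on $\mathcal G$, and*
$$\mathbf E[\Delta\mathbf 1_{\mathcal G}]=q^{-4}\,\mathbf M\nabla U(\bar\theta)+O_P(q^{-5}),\qquad\mathbf E\big[\|\Delta\|^2\mathbf 1_{\mathcal G}\big]=O_P(q^{-6}).$$
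*The operator $\mathbf M$ is symmetric and satisfies $\mathbf M\succeq I/2$. It is given by $(\mathbf Mv)_x=\big((\rho_x(\bar\theta)+\kappa)J(\bar\theta_x)\big)^{-1}v_x$ on zero-sum vectors in the soft-max setting, and by $(\mathbf Mv)_h=v_h(\Sigma_h(\bar\theta)+2\kappa I)^{-1}$ in the Gaussian setting.*

Combining phases gives a statement about the sample path.

**Theorem 3 (Implicit exploration objective).** *Use (4) with $q$ large, and run $Tq^4$ phases. With probability at least $1-\delta$, every iterate is within $q^{-1/2}$ of its anchor, and for all $0\le j\le l\le Tq^4$,*
$$U(\bar\theta^l)\ \ge\ U(\bar\theta^j)+\frac1{2q^4}\sum_{i=j}^{l-1}\|\nabla U(\bar\theta^i)\|^2-\delta.\tag{6}$$

In the Gaussian setting, Theorems 2 and 3 use neither Assumption 2 nor the rule (2). They hold in any MDP with continuous actions $u_h\in\mathbf R^A$ and rewards in $[0,1]$.

**Overall bounds.** Lemma 1 and Theorem 3 lead to the main result.

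**Theorem 4 (Sample efficiency without coverage).** *There is an absolute constant $C$ with the following property. In either setting of Lemma 1, and for every $\epsilon\in(0,1/2]$, there are hyper-parameters and an integer $N\le(\Lambda/\epsilon)^C$ such that Algorithm 1 satisfies, with probability at least $1-\epsilon$,*
$$F^\star-F(\theta_n)\le\epsilon\qquad\text{for every episode $n$ with }\epsilon N<n\le N.$$
*The hyper-parameters and $N$ depend only on $\epsilon$ and on $(S,A,H)$ or $(d,A,B,H)$. The hyper-parameters and their reciprocals are at most $(\Lambda/\epsilon)^C$.*

The doubling trick removes the need to fix $\epsilon$ in advance.

**Corollary 5 (Regret).** *With the restart schedule of Appendix B.5, for every $\delta\in(0,1)$, with probability at least $1-\delta$ and for all $N\ge1$,*
$$\mathbf{regret}(N)=O\Big(H\Lambda N^{1-\frac1{2C}}+HN^{\frac34}\sqrt{\log(2N/\delta)}\Big),$$
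*where the hidden constant is absolute. In particular, $\mathbf{regret}(N)/N\to0$ almost surely.*

The proofs are in Appendix B.

## 5 Comparison with exact gradients

Consider a combination lock with two actions and two states, *alive* and *dead*. Episodes start alive. Action 1 keeps the current state, and action 2 leads to the dead state. The only nonzero reward is 1, for playing action 1 while alive at step $H$. Thus $F^\star=1$.

Assumption 1 holds, and so does Assumption 2 with one-hot features and $B=4$. By Theorem 4, both versions of Algorithm 1 reach value $1/2$ in $\mathrm{poly}(H)$ episodes with probability at least $1/2$.

**Theorem 6.** *Run Algorithm 1 on the lock, in either setting. Allow arbitrary phase lengths, $\beta,\kappa\in[0,1]$ and $\alpha,\tau,\lambda,\omega\ge0$, all of which may vary over time. Take $\omega=0$ in the soft-max setting.*

1. *Suppose $\widehat\nabla L$ is replaced by $\nabla L$. Suppose also that the step-sizes satisfy $\alpha(\tau+\lambda+\omega)\le1$ and $\alpha\le\bar\alpha$, where $\bar\alpha\ge1$. Then $F(\theta_n)\le(2/3)^H$ for all $n\le(3/2)^{H/2}/(4\sqrt{H\bar\alpha})$.*
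2. *Suppose the sampled estimate is used with a baseline that is zero until a nonzero reward has been observed. Then, with probability at least $1-N2^{-H}$, we have $F(\theta_n)=2^{-H}$ for all $n\le N$.*

The hyper-parameters (4) satisfy the conditions of part 1 with $\bar\alpha=1$. Part 2 covers the zero baseline and running averages of past returns initialized at zero. These failing algorithms have the same expected gradient as the successful one at every $(\theta,\bar\theta)$. The proof is in Appendix D.

## 6 Conclusion and open problems

A KL penalty can turn the sampling noise of REINFORCE into directed exploration. This gives polynomial sample complexity from any initial distribution. It also shows that lower bounds for exact policy gradients need not transfer to their unbiased stochastic versions, and that reducing variance can be exponentially harmful.

Several questions remain open. First, our proof separates time scales generously, and we do not know whether noise alone can give $\sqrt N$ regret. Second, we use a baseline much larger than the returns, and we make no claim about the strength of the effect at customary hyper-parameters. Third, the soft-max result uses the normalized baseline in (1), and the case of a constant baseline is unresolved. Finally, it would be useful to identify the implicit objective for neural network policies, where curvature contributes further terms.

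## References

- Abbe, Sandon (2020). On the universality of deep learning. NeurIPS.
- Agarwal, Henaff, Kakade, Sun (2020). PC-PG: Policy cover directed exploration for provable policy gradient learning. NeurIPS.
- Agarwal, Kakade, Lee, Mahajan (2021). On the theory of policy gradient methods. JMLR.
- Blanc, Gupta, Valiant, Valiant (2020). Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. COLT.
- Brafman, Tennenholtz (2002). R-max: A general polynomial time algorithm for near-optimal reinforcement learning. JMLR.
- Cai, Yang, Jin, Wang (2020). Provably efficient exploration in policy optimization. ICML.
- Chung, Thomas, Machado, Le Roux (2021). Beyond variance reduction: Understanding the true impact of baselines on policy optimization. ICML.
- Damian, Ma, Lee (2021). Label noise SGD provably prefers flat global minimizers. NeurIPS.
- Hazan, Kakade, Singh, Van Soest (2019). Provably efficient maximum entropy exploration. ICML.
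- Jin, Yang, Wang, Jordan (2020). Provably efficient reinforcement learning with linear function approximation. COLT.
- Kakade, Langford (2002). Approximately optimal approximate reinforcement learning. ICML.
- Labbi, Tiapkin, Mangold, Moulines (2026). Beyond softmax and entropy. arXiv:2601.12604.
- Li, Wei, Chi, Chen (2021). Softmax policy gradient methods can take exponential time to converge. COLT.
- Lin, Asad, Tan, Ishfaq, Szepesvári, Vaswani (2026). Optimistic actor-critic with parametric policies for linear Markov decision processes. arXiv:2603.28595.
- Lobel, Bagaria, Konidaris (2023). Flipping coins to estimate pseudocounts for exploration in reinforcement learning. ICML.
- Mei, Chung, Thomas, Dai, Szepesvári, Schuurmans (2022). The role of baselines in policy gradient optimization. NeurIPS.
- Mei, Xiao, Szepesvári, Schuurmans (2020). On the global convergence rates of softmax policy gradient methods. ICML.
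- Mhammedi, Block, Foster, Rakhlin (2023). Efficient model-free exploration in low-rank MDPs. NeurIPS.
- Noukhovitch, Lavoie, Strub, Courville (2023). Language model alignment with Elastic Reset. NeurIPS.
- Osband, Van Roy, Wen (2016). Generalization and exploration via randomized value functions. ICML.
- Ramé et al. (2024). WARP: On the benefits of weight averaged rewarded policies. arXiv:2406.16768.
- Sherman, Cohen, Koren, Mansour (2024). Rate-optimal policy optimization for linear Markov decision processes. ICML.
- Williams (1992). Simple statistical gradient-following algorithms for connectionist reinforcement learning. Machine Learning.
- Yaida (2019). Fluctuation-dissipation relations for stochastic gradient descent. ICLR.
- Yuan, Gower, Lazaric (2022). A general sample complexity analysis of vanilla policy gradient. AISTATS.
- Zhang, Kim, O'Donoghue, Boyd (2021). Sample efficient reinforcement learning with REINFORCE. AAAI. arXiv:2010.11364.
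- Zhang, Lucas, Hinton, Ba (2019). Lookahead optimizer: $k$ steps forward, 1 step back. NeurIPS.

# Appendix

Throughout, $t=1/q$. In Appendices A and B.1–B.3 we abbreviate $O_P$ to $O$. A scalar added to an operator denotes a multiple of the identity.

## A Proofs for REINFORCE gradient estimations

For a trajectory functional $X_\theta$, differentiating the likelihood gives
$$\nabla\mathbf E_\theta X_\theta=\mathbf E_\theta[X_\theta Z+\nabla X_\theta].$$
The score of step $h$ has mean zero given the history up to $s_h$. Hence the baseline terms in (1) and (3) have mean zero. Since $\nabla_{\theta_x}\mathrm{KL}(\bar\pi_x\|\pi_x)=\pi_x-\bar\pi_x$ and $\nabla_\theta\ell(\theta')=Z$, both estimates are unbiased.

The same conditioning shows that $\mathbf E_\theta[Z\otimes Z]$ is block diagonal. Its blocks are
$$v_x\mapsto\rho_x(\theta)J(\theta_x)v_x\quad\text{(soft-max)},\qquad v_h\mapsto v_h\Sigma_h(\theta)\quad\text{(Gaussian)}.\tag{7}$$
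In particular, its operator norm is at most one. The Hessian of the log-likelihood also has operator norm at most one.

So if $X$ does not depend on $\theta$ and $|X|\le1$, then $\mathbf E_\theta X$ has gradient norm at most 1 and Hessian operator norm at most 2. It follows that $F$ is $H$-Lipschitz, and that $F$, $\rho_x$ and $\Sigma_h$ have first and second derivatives of size $O(1)$.

Within distance one of a point where $\Psi=O(1)$, we have $1/\pi_x(a)=O(1)$ in the soft-max setting and $\|\theta\|=O(1)$ in the Gaussian setting. There the first and second derivatives of $f$, $U$ and $\Psi$ are $O(1)$ as well.

Finally, in the soft-max setting, fix $\theta$ and let $e_x=c/(\rho_x+\kappa)$. For $x=(h,s)$ define
$$Q_x(a)=r_h(s,a)+\sum_{s'}p_h(s'|s,a)V_{(h+1,s')},\qquad V_x=e_x+\pi_x^TQ_x,$$
with $V=0$ at step $H+1$. Then $Q_x(a)\in[0,D]$. The chain rule and the policy gradient theorem give
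$$\nabla_{x,a}U=\rho_x\pi_x(a)\big(Q_x(a)-\pi_x^TQ_x\big)+\lambda\big(1-A\pi_x(a)\big)\ \ge\ \lambda-(D+A)\pi_x(a).\tag{8}$$

## B Proofs for convergence analysis

### B.1 A Markov chain observed at a geometric time

The next lemma computes the covariance of the fluctuations within a phase, and then the shift in the mean that they cause. Write $w=w(y)=(1+\|y\|^2)^{1/2}$.

**Lemma 7.** *Let $(y_k)$ be a Markov chain in a Euclidean space of dimension $O(1)$, with $y_0=0$. Suppose that from every $y$ with $\|y\|\le\sqrt q$, its increment $\eta$ satisfies*

- *(a) $\mathbf E\|\eta\|^{14}=O(t^{14})$,*
- *(b) $\mathbf E\eta=-t^2\mathbf Gy+t^3\big(g+\mathbf N(y\otimes y)\big)+O(t^4w^3)$,*
- *(c) $\mathbf E[\eta\otimes\eta]=t^2\Gamma+O(t^3w^2)$.*

*Here $\mathbf G$ is symmetric positive semidefinite, $\mathbf N$ is linear, and $\mathbf G,g,\mathbf N,\Gamma$ are $O(1)$. Let $K$ be an independent geometric variable with mean $q^2/(2\kappa_0)$, where $t\le\kappa_0\le1$ and $(\mathbf G+\kappa_0)^{-1}=O(1)$. Put $\mathcal G=\{\max_{k\le K}\|y_k\|\le\sqrt q\}$ and $\hat y=y_K\mathbf 1_{\mathcal G}$. Let $\mathbf C$ solve*
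$$(\mathbf G+\kappa_0)\mathbf C+\mathbf C(\mathbf G+\kappa_0)=\Gamma.\tag{9}$$
*Then for large $q$, we have $\mathbf{Prob}(\mathcal G^c)=O(t^6)$, $\mathbf E\|\hat y\|^{14}=O(1)$, and*
$$\mathbf E[\hat y\otimes\hat y]=\mathbf C+O(t),\qquad\mathbf E\hat y=t(\mathbf G+2\kappa_0)^{-1}\big(g+\mathbf N(\mathbf C)\big)+O(t^2).$$

*Proof.* Let $\varsigma$ be the first $k$ with $\|y_k\|>\sqrt q$, and let $y^*=y_{K\wedge\varsigma}$. Then $\mathcal G=\{K<\varsigma\}$. For a polynomial $\Phi$ of degree at most 14, put $\mathcal D\Phi(y)=\mathbf E\Phi(y+\eta)-\Phi(y)$. Telescoping gives
$$\mathbf E\Phi(y^*)-\Phi(0)=\sum_{k\ge0}\mathbf{Prob}(K>k)\,\mathbf E\big[\mathbf 1\{k<\varsigma\}\mathcal D\Phi(y_k)\big].$$
The exchange of sum and expectation is justified by (a) and $\mathbf EK<\infty$. A geometric variable satisfies $\mathbf{Prob}(K>k)=\mathbf EK\cdot\mathbf{Prob}(K=k)$. Therefore
$$2\kappa_0\big(\mathbf E\Phi(y^*)-\Phi(0)\big)=q^2\,\mathbf E\big[\mathbf 1_{\mathcal G}\mathcal D\Phi(y_K)\big].\tag{10}$$
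We apply (10) three times.

*High moments.* Take $\Phi=w^{14}$, and let $a\ge0$ be the least eigenvalue of $\mathbf G$. On $\|y\|\le\sqrt q$ we have $w\le\sqrt{2q}$, so (b) gives
$$\langle y,\mathbf E\eta\rangle\le-t^2a(w^2-1)+O(t^{5/2}w^2).$$
We have $\nabla\Phi=14w^{12}y$ and $\|\nabla^2\Phi\|_{\rm op}\le182w^{12}$, and $w$ is 1-Lipschitz. Taylor's theorem and (a) then give
$$q^2\mathcal D\Phi\le-14a\,w^{14}+O(t^{1/2}w^{14}+w^{12}).$$
Let $X=\mathbf E[\mathbf 1_{\mathcal G}w(y^*)^{14}]$, which is finite, and let $X'=\mathbf E[\mathbf 1_{\mathcal G^c}w(y^*)^{14}]$. By (10) and Hölder's inequality,
$$(2\kappa_0+14a)X+2\kappa_0X'\le2+O(t^{1/2}X+X^{6/7}).$$
Since $1/(\kappa_0+a)=O(1)$, for large $q$ this implies $X=O(1)$ and $\kappa_0X'=O(1)$. On $\mathcal G^c$ we have $w(y^*)\ge\sqrt q$. Hence
$$\mathbf{Prob}(\mathcal G^c)=O(t^7/\kappa_0)=O(t^6),\qquad\kappa_0\,\mathbf E\big[\mathbf 1_{\mathcal G^c}w(y^*)^2\big]=O(t^6).$$
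In the next two steps we may therefore replace $y^*$ by $\hat y$ on the left of (10), at a cost of $O(t^6)$.

*Second moment.* Take $\Phi=y\otimes y$ and write $\hat{\mathbf C}=\mathbf E[\hat y\otimes\hat y]$. By (b), (c) and the moment bound,
$$2\kappa_0\hat{\mathbf C}=-\mathbf G\hat{\mathbf C}-\hat{\mathbf C}\mathbf G+\Gamma+O(t).$$
The linear map on the left of (9) is symmetric, with eigenvalues at least $2(a+\kappa_0)$. So $\hat{\mathbf C}=\mathbf C+O(t)$.

*First moment.* Taking $\Phi=y$ gives
$$2\kappa_0\mathbf E\hat y=-\mathbf G\,\mathbf E\hat y+t\big(g+\mathbf N(\hat{\mathbf C})\big)+O(t^2).$$
Solving for $\mathbf E\hat y$ completes the proof. ∎

### B.2 Proof of Theorem 2

We apply Lemma 7 to $y=q(\theta-\bar\theta)$. By (4), its increment is $\eta=t^3\widehat\nabla L$, with mean $t^3\nabla L(\bar\theta+ty;\bar\theta)$. On $\|y\|\le\sqrt q$ we have $tw\le1$. Quantities written without an argument are evaluated at $\bar\theta$.

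**Gaussian policies.** Since $\tau\ell(\bar\theta)=q\langle Z,y\rangle+\frac12\sum_h\|y_h\phi(s_h)\|^2$, formula (3) gives
$$\eta=-t\sigma Z+O\big(t^2w(1+\|Z\|)^2\big).$$
The variable $\|Z\|^2$ is chi-squared with $AH$ degrees of freedom, so (a) holds. Define $(\mathbf Gy)_h=y_h\Sigma_h$. By (7), condition (c) holds with $\Gamma=\sigma^2\mathbf G$.

The penalty in $L$ is $\frac\tau2\sum_h\mathrm{tr}\big((\theta_h-\bar\theta_h)\Sigma_h(\theta)(\theta_h-\bar\theta_h)^T\big)$. Differentiating it and expanding around $\bar\theta$ gives (b), with $g=\nabla f$ and
$$\mathbf N(y\otimes y)=-\big(y_h\,\Sigma_h'[y]\big)_h-\tfrac12\nabla_\theta\sum_h\mathrm{tr}\big(y_h^Ty_h\,\Sigma_h(\theta)\big)\Big|_{\theta=\bar\theta}.\tag{11}$$
Here $\Sigma_h'[y]$ is the directional derivative, and $y$ is held fixed in the second term.

As $\kappa_0=\kappa$, the solution of (9) is $\mathbf C=\frac{\sigma^2}2\mathbf G(\mathbf G+\kappa)^{-1}$, which is block diagonal in $h$. The matrix $\Sigma_h(\theta)$ depends only on $\theta_1,\dots,\theta_{h-1}$. So the first term of (11) involves only off-diagonal blocks, and it vanishes at $\mathbf C$.

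In the second term, evaluating at $\mathbf C$ replaces $y_h^Ty_h$ by
$$\frac{A\sigma^2}2\Sigma_h(\Sigma_h+\kappa)^{-1}=\frac{A\sigma^2}2I-2c(\Sigma_h+\kappa)^{-1}.$$
The identity part contributes nothing, because $\mathrm{tr}\,\Sigma_h(\theta)\equiv1$. The other part contributes $c\nabla\sum_h\log\det(\Sigma_h+\kappa)$. Hence $g+\mathbf N(\mathbf C)=\nabla U$. Since $\Delta=t^3y_K$, all claims follow from Lemma 7.

**Soft-max policies.** We work on zero-sum vectors, which (1) preserves. Let $J_x=J(\bar\theta_x)$. For zero-sum $v$,
$$v^TJ_xv=\min_{m\in\mathbf R}\sum_a\bar\pi_x(a)(v_a-m)^2\ge\|v\|^2\min_a\bar\pi_x(a),$$
so $J_x^{-1}=O(1)$. Put $\sigma_x^2=\sigma^2/\mathrm{tr}J_x$. Since $\mathrm{tr}J_x=1-\|\bar\pi_x\|^2$, we have $b_x=\sigma_x\tau$. Taylor expansion gives linear maps $\mathbf T_x=O(1)$ such that
$$\pi_x-\bar\pi_x=tJ_xy_x+t^2\mathbf T_x(y\otimes y)+O(t^3w^3),\qquad\tau\mathrm{KL}(\bar\pi_x\|\pi_x)=\tfrac12y_x^TJ_xy_x+O(tw^3).\tag{12}$$

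By (1), $\eta_x=-t\sigma_xZ_x+O(t^2w)$. This proves (a). With (7) it also proves (c), where $\Gamma$ has diagonal blocks $\sigma_x^2\rho_xJ_x$. Expanding $\nabla L$ with (12) gives (b), with $(\mathbf Gy)_x=(\rho_x+\kappa)J_xy_x$, $g=\nabla f$ and
$$\mathbf N_x(y\otimes y)=-(\rho_x+\kappa)\mathbf T_x(y\otimes y)-\langle\nabla\rho_x,y\rangle J_xy_x-\tfrac12\sum_{x'}\big(y_{x'}^TJ_{x'}y_{x'}\big)\nabla_x\rho_{x'}.\tag{13}$$

Now $\mathbf G^{-1}=O(1)$ and $\kappa_0=t$. The solution of (9) is therefore block diagonal, with
$$\mathbf C_{xx}=\frac{\sigma_x^2\rho_x}{2(\rho_x+\kappa)}I+O(t),\qquad\tfrac12\mathrm{tr}(J_x\mathbf C_{xx})=\frac{\sigma^2}4-\frac c{\rho_x+\kappa}+O(t).$$
The middle term of (13) vanishes at $\mathbf C$, because $\rho_x$ does not depend on $\theta_x$. The constant $\sigma^2/4$ drops out of the last term, because $\sum_x\rho_x\equiv H$. Thus
$$g_x+\mathbf N_x(\mathbf C)=\nabla_xU-(\rho_x+\kappa)\mathbf T_x(\mathbf C)+O(t).$$

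Insert the two moments from Lemma 7 into (12), using $(\mathbf G+2t)^{-1}=\mathbf G^{-1}+O(t)$. The terms $\mathbf T_x(\mathbf C)$ cancel, so the final policy $\pi$ of the phase satisfies
$$\mathbf E\big[(\pi_x-\bar\pi_x)\mathbf 1_{\mathcal G}\big]=t^2\,\frac{\nabla_xU}{\rho_x+\kappa}+O(t^3).$$
For zero-sum $v$ we have $J_x^{-1}v=\Pi(v/\bar\pi_x)$, with componentwise division. So on $\mathcal G$,
$$\Delta_x=\Pi\log\Big(\mathbf 1+t^2\frac{\pi_x-\bar\pi_x}{\bar\pi_x}\Big)=t^2J_x^{-1}(\pi_x-\bar\pi_x)+O(t^6w^2).$$
In particular $\|\Delta\|=O(t^3w)$ on $\mathcal G$. The claims follow with $\mathbf M=\mathbf G^{-1}$.

In both settings, $\mathbf M\succeq I/2$ because $\kappa\le1/2$. ∎

### B.3 Proof of Theorem 3

We first show that $\langle\nabla\Psi,\mathbf M\nabla U\rangle\le D_1$ at every $\theta$, for a constant $D_1=O(1)$. In the Gaussian setting, $D_1=0$ works. In the soft-max setting, (8) gives
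$$\langle\nabla\Psi,\mathbf M\nabla U\rangle=-\sum_{x,a}\frac{\nabla_{x,a}U}{(\rho_x+\kappa)\pi_x(a)^2}\le\frac{SHA(D+A)^2}{4\lambda\kappa}=:D_1 .$$

Let $n=Tq^4$ and $\Theta=3(\Psi(0)+D_1T+1)/\delta$, so that $\Theta=O(1)$. Define a modified process $\tilde\theta^l$ using the same randomness as the algorithm. It discards the anchor update in any phase where $\mathcal G$ fails. It freezes permanently once $\Psi(\tilde\theta^l)>\Theta$.

Let $\Phi$ be $U$ or $\Psi$, and let $\mathbf E_l$ denote expectation given the history before phase $l$. Before freezing, Theorem 2 and Taylor's theorem give
$$\mathbf E_l\big[\Phi(\tilde\theta^{l+1})-\Phi(\tilde\theta^l)\big]=t^4\langle\nabla\Phi,\mathbf M\nabla U\rangle+O(t^5),\qquad\mathbf E_l\big|\Phi(\tilde\theta^{l+1})-\Phi(\tilde\theta^l)\big|^2=O(t^6).\tag{14}$$
For large $q$, each of the following events has probability at most $\delta/3$.

1. *The process freezes by phase $n$.* Indeed $\mathbf E\Psi(\tilde\theta^n)\le\Psi(0)+D_1T+O(t)\le\delta\Theta/3$, and Markov's inequality applies.
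2. *Some $\mathcal G$ fails before freezing, in the first $n$ phases.* This has probability at most $n\cdot O(t^6)=O(t^2)$.
3. *The martingale part of $U(\tilde\theta^l)$ exceeds $\delta/4$ in absolute value for some $l\le n$.* Its variance is $O(t^2)$, and the $L^2$ maximal inequality applies.

Outside these events the modified and original processes coincide. Sum (14) for $\Phi=U$ from $j$ to $l-1$ and use $\mathbf M\succeq I/2$. The remainders total $O(t)\le\delta/2$, and the martingale contributes at most $\delta/2$. This proves (6). ∎

### B.4 Proof of Theorem 4

Let $\epsilon_0$ be a small absolute constant times $(\epsilon/\Lambda)^2$, so that $C_0\epsilon_0\log(\Lambda/\epsilon_0)\le\epsilon/4$. Take the parameters of Lemma 1, and set
$$\delta=\epsilon/4,\qquad T_0=\lceil2(D+1)/\zeta^2\rceil,\qquad T=\lceil5T_0/\epsilon\rceil.$$
Then $P$ is polynomial in $\Lambda/\epsilon$. Choose a large $q$ that is polynomial in $P$.

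Work on the event of Theorem 3. Since $U(0)\ge0$ and $U\le D$, inequality (6) forces $\|\nabla U(\bar\theta^j)\|\le\zeta$ for some $j<T_0q^4$. For every $l$ with $j\le l\le Tq^4$, Lemma 1 and (6) give
$$F(\bar\theta^l)\ge U(\bar\theta^l)-\epsilon/4\ge U(\bar\theta^j)-\epsilon/2\ge F^\star-3\epsilon/4.$$
The iterates of these phases lose at most a further $Hq^{-1/2}\le\epsilon/4$.

It remains to convert phases into episodes. Each $K_l$ has variance at most $2\bar K^2$. By Chebyshev's inequality, the first $m$ phases contain between $m\bar K/2$ and $3m\bar K/2$ episodes, except with probability $8/m$. Apply this to $m=T_0q^4$ and $m=Tq^4$, and set $N=\lfloor Tq^4\bar K/2\rfloor$.

Then $\epsilon N>\frac32T_0q^4\bar K$, so every episode in $(\epsilon N,N]$ belongs to a phase $l\in[T_0q^4,Tq^4)$. The total failure probability is at most $\epsilon/4+16q^{-4}\le\epsilon$. ∎

### B.5 Proof of Corollary 5

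We may assume $C\ge1$. Stage $i=0,1,\dots$ consists of $2^i$ episodes and has accuracy $\epsilon_i=\Lambda2^{-i/(2C)}$. If $\epsilon_i>1/2$, play the uniform policy. Otherwise, fill the stage with independent runs of Algorithm 1, tuned as in Theorem 4 for accuracy $\epsilon_i$, and truncate the last run.

Each complete run has length $N_i\le2^{i/2}$. Its regret lies in $[0,HN_i]$ and has mean at most $3H\epsilon_iN_i$. By Hoeffding's inequality, with probability at least $1-\delta2^{-i-1}$, the regret of stage $i$ is at most
$$3H\epsilon_i2^i+H2^{3i/4}\sqrt{\log(2^{i+1}/\delta)}+H2^{i/2}.$$
This bound is trivial when $\epsilon_i>1/2$. A union bound over all stages, followed by summation over $i\le\log_2N$, proves the regret bound. Thus $\mathbf{regret}(N)/N\to0$ with probability at least $1-\delta$ for every $\delta$, and so almost surely. ∎

## C Proof of Lemma 1

### C.1 Tabular MDPs

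Choose
$$c=\frac{\epsilon_0}{SH},\qquad\kappa=\frac c{2H},\qquad\sigma^2=8H,\qquad\lambda=\frac c{2A},\qquad\zeta=\frac\lambda2 .$$
These satisfy $c=\sigma^2\kappa/4$. The barrier in $f$ is nonpositive, so $U\le F+\epsilon_0\log(1+1/\kappa)$. This proves part 1.

Suppose $\|\nabla U(\theta)\|\le\zeta$. By (8), for all $x$ and $a$,
$$\rho_x\big(Q_x(a)-\pi_x^TQ_x\big)\le\lambda A=\frac c2,\qquad\pi_x(a)\ge\frac\lambda{2(D+A)}.\tag{15}$$
We show by backward induction that $V_x\ge V_x^\star$, where $V^\star$ is the optimal value function for the original rewards.

- If $\rho_x\le\kappa$, then $V_x\ge e_x\ge H\ge V^\star_x$.
- If $\rho_x>\kappa$, then $c/(2\rho_x)\le e_x$. So (15) and the induction hypothesis give $V_x\ge\max_aQ_x(a)\ge V_x^\star$.

Averaging over the initial state gives $F^\star\le F(\theta)+\sum_x\rho_xe_x\le F(\theta)+\epsilon_0$. The second bound in (15) gives $U(\theta)\ge F(\theta)-\frac{\epsilon_0}2\log\big(2(D+A)/\lambda\big)$. This proves part 2. ∎

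### C.2 Linear MDPs

Choose
$$\nu=\frac{\epsilon_0}{H^2},\qquad c=\frac{\epsilon_0}{dH},\qquad\kappa=\frac{\epsilon_0c}{B^2H^3},\qquad\sigma^2=\frac{4c}{A\kappa}.$$
Define the auxiliary constants
$$M=\frac{3BH}\kappa,\qquad M_1=\frac{9AM^2}\nu,\qquad\chi=\frac{\epsilon_0\kappa\nu}{4AH},\qquad z=\frac{M_1^2}\chi,\qquad R=z^3,$$
and set
$$\vartheta=z^4,\qquad\lambda=\frac\nu{Az^7},\qquad\omega=\zeta=\frac\lambda{z^2}.$$
Again $U\le F+\epsilon_0\log(1+1/\kappa)$, which proves part 1.

For part 2, fix $\theta$ with $\|\nabla U(\theta)\|\le\zeta$. Let $\rho_h$ be its state distribution at step $h$, and let $\pi_h(s)$ be its action distribution after averaging (2) over $\xi$. Define
$$e_h(s)=c\,\phi(s)^T(\Sigma_h+\kappa)^{-1}\phi(s),\qquad V_h(s)=e_h(s)-\tfrac\lambda2\|\theta_h\phi(s)\|^2+\pi_h(s)^TQ_h(s),$$
where $Q_h(s)_a=r_h(s,a)+\sum_{s'}p_h(s'|s,a)V_{h+1}(s')$ and $V_{H+1}=0$.

By Assumption 2, $Q_h(s)=W_h\phi(s)$ for a matrix with $\|W_h\|\le B(1+\sup|V_{h+1}|)$. Write $\mu=\theta_h\phi(s)$ and $u=\mu+\xi$. The policy gradient theorem gives
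$$\nabla_hU=\mathbf E_{s\sim\rho_h,\,\xi}\Big[\Big((1-\nu)J(u)Q_h(s)+\frac\nu\vartheta J(u/\vartheta)Q_h(s)-\lambda\mu\Big)\phi(s)^T\Big]-\omega\theta_h.\tag{16}$$

**Step 1: the logits approximate the action values.** Put $\bar Q=\Pi Q_h(s)$, $X=R\,\Pi W_h-\theta_h$ and $v=X\phi(s)=R\bar Q-\mu$. We prove by backward induction on $h$ that
$$\|W_h\|\le M,\qquad\mathbf E\|v\|^2\le\frac{R^2M_1^2}{z^2},\qquad\|\theta_h\|\le2RM_1,\qquad\tfrac\lambda2\|\theta_h\|^2\le\chi.\tag{17}$$
The last bound at later steps gives $|V_{h+1}|\le2H/\kappa$, and hence $\|W_h\|\le M$.

Now take the inner product of (16) with $X$. Since $J(\cdot)\mathbf 1=0$, we may replace $Q_h(s)$ by $\bar Q$. We bound three contributions from below.

*The first soft-max.* Let $\Delta_a=\max_{a'}u_{a'}-u_a$. Then $u^TJ(u)u\le\sum_ae^{-\Delta_a}\Delta_a^2\le A$, and so $\mathbf E_\xi\,\mu^TJ(u)\mu\le4A$. Completing the square gives
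$$\mathbf E\big[v^TJ(u)\bar Q\big]\ge-\frac{\mathbf E[\mu^TJ(u)\mu]}{4R}\ge-\frac AR.$$

*The second soft-max and the term $-\lambda\mu$.* We have $J(0)=\Pi/A$ and $\nu/\vartheta=\lambda RA$, so $\frac\nu\vartheta J(0)\bar Q-\lambda\mu=\lambda v$. Also $\|J(u/\vartheta)-J(0)\|_{\rm op}\le3\|u\|/\vartheta$ and $\mathbf E_\xi\|u\|\le\|v\|+2RM$. Since $z\ge12AM$, this contribution is at least
$$\lambda\mathbf E\|v\|^2-\frac{3\lambda AM}z\,\mathbf E\big[\|v\|^2+2RM\|v\|\big]\ \ge\ \frac\lambda2\mathbf E\|v\|^2-\frac{36\lambda A^2M^4R^2}{z^2}.$$

*Weight decay.* We have $-\omega\langle\theta_h,X\rangle\ge\frac{3\omega}4\|X\|^2-\omega R^2M^2$.

On the other hand, $\langle\nabla_hU,X\rangle\le\omega\|X\|\le\frac\omega4\|X\|^2+\omega$. Combining these bounds and multiplying by $2/(\lambda R^2)$ gives
$$\frac{\mathbf E\|v\|^2}{R^2}+\frac{\|X\|^2}{R^2z^2}\le\frac{2A^2/\nu+72A^2M^4+4M^2}{z^2}\le\frac{M_1^2}{z^2}.$$
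It follows that $\|\theta_h\|\le R(M+M_1)\le2RM_1$ and $\frac\lambda2\|\theta_h\|^2\le2\nu M_1^2/(Az)\le\chi$. This proves (17).

**Step 2: the policy is nearly greedy on its own states.** The soft-max is 1-Lipschitz, so (17) gives, at every state,
$$\mathbf E_\xi\|\mathrm{sm}(u/\vartheta)-\mathbf 1/A\|\le\frac{3M_1}z\le\frac1{2A}.$$
In particular, every action has probability at least $\nu/(2A)$. Since $\sum_ae^{-\Delta_a}\Delta_a\le A$, we also have
$$\max_a\bar Q_a-\mathrm{sm}(u)^T\bar Q\le2\|\bar Q-u/R\|+A/R.$$
Define
$$\mathrm{gap}_h(s)=\Big[(1-\nu)\max_aQ_h(s)_a+\frac\nu A\sum_aQ_h(s)_a-\pi_h(s)^TQ_h(s)\Big]_+ .$$
The preceding bounds and (17) yield
$$\mathbf E_{\rho_h}\mathrm{gap}_h\le\frac{2M_1}z+\frac{3A}R+\frac{3MM_1}z\le\chi.\tag{18}$$

**Step 3: the bonus pays for reaching poorly covered states.** Let $m_1=\rho$ and $m_{h+1}(s')=\sum_a\|\psi_{h,a}(s')\|$. Under any policy, $\mathbf{Prob}(s_h=s)\le m_h(s)$. Define the covered states by
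$$\mathcal K_h=\Big\{s:\rho_h(s)\ge\frac{\kappa\nu}{2A}m_h(s)\Big\}.$$
Note that $\mathcal K_1$ contains every state.

Fix $h<H$ and $a$, and put $\bar\psi=\sum_{s'\notin\mathcal K_{h+1}}\psi_{h,a}(s')$. Then $\phi(s)^T\bar\psi=p_h(\mathcal K_{h+1}^c|s,a)\in[0,1]$. Using the lower bound on action probabilities,
$$\bar\psi^T\Sigma_h\bar\psi\le\mathbf E_{\rho_h}\big[\phi(s)^T\bar\psi\big]\le\frac{2A}\nu\rho_{h+1}(\mathcal K_{h+1}^c)\le\kappa B.$$
As $\|\bar\psi\|\le B$, we get $\bar\psi^T(\Sigma_h+\kappa)\bar\psi\le2\kappa B^2$. The Cauchy–Schwarz and AM–GM inequalities then give, for every $s$,
$$H\,p_h(\mathcal K_{h+1}^c|s,a)\le H\sqrt{2\kappa B^2e_h(s)/c}\le e_h(s)+\frac{\epsilon_0}{2H}.\tag{19}$$

**Step 4: comparison with an optimal policy.** Let $\pi^\circ$ act optimally with probability $1-\nu$ at each step, and uniformly otherwise. Its value $F^\circ$ is at least $F^\star-\nu H^2=F^\star-\epsilon_0$. Write $\mathbf E^\circ$ for expectation under $\pi^\circ$. Let $\iota$ be the first $h$ with $s_h\notin\mathcal K_h$, and let $\iota=H+1$ if there is none.

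The rewards from step $\iota$ onward total at most $H\mathbf 1\{\iota\le H\}$. So (19) gives
$$F^\circ\le\mathbf E^\circ\sum_{h<\iota}\big(r_h+e_h(s_h)\big)+\frac{\epsilon_0}2.\tag{20}$$
By (17) and the definition of the gap,
$$V_h(s)\ge e_h(s)-\chi-\mathrm{gap}_h(s)+\pi_h^\circ(s)^TQ_h(s),\qquad V_h\ge-(H+1-h)\chi.$$
Iterating the first inequality until time $\iota$, and then applying the second, gives
$$\mathbf E_\rho V_1\ge\mathbf E^\circ\sum_{h<\iota}\big(r_h+e_h(s_h)-\mathrm{gap}_h(s_h)\big)-H\chi.\tag{21}$$

On $\mathcal K_h$, the state probabilities of $\pi^\circ$ are at most $\frac{2A}{\kappa\nu}\rho_h$. By (18), the gaps in (21) therefore contribute at most $\frac{2A}{\kappa\nu}H\chi=\epsilon_0/2$. Moreover $\mathbf E_{\rho_h}e_h\le cd$, so $\mathbf E_\rho V_1\le F(\theta)+\epsilon_0$.

Combining these facts with (20) and (21) gives $F(\theta)\ge F^\star-4\epsilon_0$. Finally, (17) and $\omega\le\lambda$ give $U(\theta)\ge F(\theta)-2H\chi\ge F^\star-5\epsilon_0$. ∎

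## D Proof of Theorem 6

**Part 1.** Let $z_n$ be the largest absolute coordinate of any iterate or anchor obtained after at most $n$ gradient steps, so that $z_0=0$. Anchor updates do not increase $z_n$. In the soft-max setting, this is because $\theta_x$ has the form $(a,-a)$ and $\pi_x(1)$ is monotone in $a$.

Suppose $z_n\le1/8$. A coordinate $i$ of $\nabla L$ is the sum of three terms.

1. *The derivative of $F$.* The value $F$ is the product of the $H$ probabilities of action 1 in the alive state. Each probability equals $1/2$ at $\theta=0$ and depends on its own two coordinates. Its partial derivatives are at most $1/2$ in absolute value; in the Gaussian setting this follows by integration by parts. So each probability is at most $2/3$, and $|\partial_iF|\le(2/3)^H$.
2. *The derivative of the regularizers, with the state distributions held fixed.* It has the form $-a_1(\theta_i-\bar\theta_i)-a_2\theta_i$, with $0\le a_1\le\tau$ and $0\le a_2\le\lambda+\omega$. In the Gaussian setting, this holds because $\Sigma_h$ is diagonal. In the soft-max setting, it follows from the mean value theorem, since $a\mapsto1/(1+e^{-2a})$ has slope in $[0,1/2]$. By the step-size condition, this term alone maps $\theta_i$ to a convex combination of $\theta_i$, $\bar\theta_i$ and $0$.
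3. *The derivative through the state distributions.* It equals $-\mathbf E[XZ_i]$, where $X$ is the sum of the weighted per-state KL divergences along the trajectory. Here $0\le X\le4(\tau+\lambda)Hz_n^2$ and $\mathbf E|Z_i|\le1$.

With $\varepsilon=\bar\alpha(2/3)^H$, we obtain
$$z_{n+1}\le z_n+\varepsilon+4Hz_n^2.$$
By induction, $z_n\le2n\varepsilon\le1/8$ as long as $16Hn^2\varepsilon\le1$. Throughout this range $F\le(2/3)^H$.

**Part 2.** At $\theta=\bar\theta=0$, with zero reward and zero baseline, both (1) and (3) vanish. The policy therefore stays uniform until the first reward. Under the uniform policy, each episode is rewarded with probability $2^{-H}$. A union bound completes the proof. ∎

## E Related work

**Global convergence of policy gradient methods.** Agarwal et al. [2021] and Mei et al. [2020] analyze exact soft-max policy gradients. Zhang et al. [2021], Yuan et al. [2022] and Labbi et al. [2026] give global guarantees with sampled gradients. These guarantees depend on coverage by the initial distribution or on related structural constants. Li et al. [2021] show that the exact unregularized method can take exponential time even from a uniform initial distribution. Theorem 6 adapts the vanishing-gradient examples of Kakade and Langford [2002] and Agarwal et al. [2021]. The new part of the separation is the upper bound. The use of phases and doubling to obtain anytime regret follows Zhang et al. [2021].

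**Exploration in policy optimization.** Polynomial guarantees without coverage are known using policy covers [Agarwal et al. 2020], optimistic bonuses [Cai et al. 2020; Sherman et al. 2024] and randomized critics [Lin et al. 2026]. These methods have much better rates than ours. Randomized value functions [Osband et al. 2016] also explore through noise, but they do so by fitting perturbed value estimates to stored data. Lobel et al. [2023] deliberately encode visit counts in the size of averaged random labels. The policy parameters play a similar role here, without a separate estimator.

Concave functions of the state distribution were proposed as explicit exploration objectives by Hazan et al. [2019]. Appendix C uses the known-state argument of Brafman and Tennenholtz [2002]. Its treatment of poorly covered states in linear MDPs draws on Mhammedi et al. [2023].

**Baselines.** The closest work in spirit is that of Chung et al. [2021]. They show that a baseline can determine whether stochastic natural policy gradient converges in a bandit, and that the minimum-variance baseline can fail. Mei et al. [2022] develop this line further. Their mechanism is premature commitment to an action, which a suitable baseline prevents. Ours depends on the square of the baseline, propagates across states, and succeeds where the exact gradient fails.

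**Moving reference policies.** Mixing a new policy into an old one goes back to Kakade and Langford [2002]. Restarting from an interpolated parameter is the Lookahead method [Zhang, Lucas, Hinton and Ba 2019]. Related resets are used to train language models [Noukhovitch et al. 2023]. The Gaussian version of Algorithm 1 is close in structure to WARP [Ramé et al. 2024], which alternates KL-regularized REINFORCE with interpolation toward the starting point.

**Implicit effects of gradient noise.** In supervised learning, label noise is known to add an implicit regularizer [Blanc et al. 2020; Damian et al. 2021]. Lemma 7 follows the same principle, that fast fluctuations shift the slow dynamics. Its moment identities are a geometric-time version of the fluctuation-dissipation relations of Yaida [2019]. Abbe and Sandon [2020] separate single-sample from noisy full-batch gradient descent in supervised learning, using networks built to simulate other algorithms. The separation here concerns exploration and holds for tabular and linear policies.
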